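\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\BB}{\mathbb B}

\begin{document}

\title{Sharp Second-Order Minimax Risk in Parametric Models with Rough Scores, with Application to Multi-Kink Regression for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the poor finite sample behavior of kink point estimators in longitudinal studies, we ask how much of their excess risk is unavoidable. We consider regular parametric models for independent and identically distributed subjects. The log-likelihood is Lipschitz with an envelope having all moments, the score is H\"older continuous of order $\alpha/2<1$ in quadratic mean, and the Hellinger distance has a corresponding two-term expansion. Firstly, for a linear functional and a symmetric monotone loss of polynomial growth, we find the exact term of order $N^{-\alpha/2}$ in the local minimax risk over randomized estimators. It is determined by the Hellinger distance, and the posterior mean attains it under squared error. Secondly, whenever this term is nonzero, the locally averaged risk of maximum likelihood has a strictly larger one. Under squared error the ratio is $2^{1-\alpha/2}$ in every such model. In the application to multi-kink regression with a known number of kinks, a continuous threshold covariate and a smooth parametric or asymmetric Laplace error law, the constants are explicit and the ratio is $\sqrt2$. For one kink and smooth errors, exactly two thirds of the leading average undercoverage of the fixed-width interval centered at the maximum likelihood estimator is unavoidable. The Gaussian minimax constant remains exact when only the mean, the covariance and moment bounds of the errors are specified.
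\end{abstract}

\section{Introduction}

Kink regression describes a response whose slope in a threshold covariate changes at unknown points. These points are often the quantities of scientific interest, such as the onset of cognitive decline \citep{li2015} or of the rise of progesterone in a menstrual cycle \citep{wan2021}. Their estimators are asymptotically normal, both for least squares \citep{feder1975,hansen2017} and for quantile regression \citep{zhong2020,wan2021}. However, the normal approximation has been known to be poor since \citet{hinkley1969}, who proposed a better one for two-phase normal regression. In Table 2 of \citet{wan2021}, with 400 subjects and a continuous threshold covariate, the nominal 95\% intervals for the kink points have coverage between 0.876 and 0.938. This raises the question whether a better estimator could remove the deficit, or whether kink points are harder to estimate than first-order theory says.

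The local asymptotic minimax theorem \citep{hajek1972} gives only the leading term of the risk. The classical second-order theory \citep{efron1975,levit1980} needs a smooth likelihood. There the next term has relative order $N^{-1}$, and maximum likelihood is optimal after a bias adjustment. The score of a kink model jumps, so this theory does not apply. Expansions for linear quantile regression \citep{deangelis1993,portnoy2012} describe one estimator and give no lower bound. In the semiparametric theory of \citet{dalalyan2006} the second term comes from an unknown smooth function.

The closest earlier work concerns one-parameter location families. \citet{fisher1934} found that the median of a double exponential sample loses information of order $\sqrt N$. For this density and others with cusps, \citet{akahira1988}, \citet{sugiura1989} and \citet{akahira1995} studied second-order bounds and estimators that improve on maximum likelihood. The phenomenon is therefore known in those families. To our knowledge, a sharp second-order minimax theorem has not been available for general models with nondifferentiable scores, or for kink regression.

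In this paper, we prove such a theorem under Assumptions (A1)--(A3) below. They describe parametric models of any fixed dimension with a Lipschitz log-likelihood and a score that is H\"older of order $\alpha/2<1$ in quadratic mean. There are three main contributions. First, we obtain the exact second term of the local minimax risk of a linear functional, for symmetric monotone losses of polynomial growth. These include the noncoverage of an interval. No unbiasedness or equivariance is required of the estimators, and randomization is allowed. Second, we compute the locally averaged risk of maximum likelihood. Under squared error its second term is $2^{1-\alpha/2}$ times the optimal one. This factor tends to one as $\alpha\to2$, in agreement with the classical theory. Third, we evaluate the constants for longitudinal multi-kink regression with a continuous threshold covariate, where $\alpha=1$. The errors may follow a smooth parametric law with within-subject dependence, or the asymmetric Laplace law that underlies quantile regression. The minimax result also holds over a nonparametric class with given mean and covariance.

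The paper is organized as follows. Section 2 gives the model and the estimators. Section 3 states the general theorems. Section 4 applies them to multi-kink regression, and Section 5 concludes. All proofs are in the Appendix.

\section{Model and Methodologies}

\subsection{Model setting}

Let $\xi_1,\dots,\xi_N$ be the data of $N$ independent subjects with common density $p_\theta>0$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. Write $\ell_\theta=\log p_\theta$. Fix an interior point $\theta_0$ and an exponent $\alpha\in(0,2)$. We assume the following, where (A2) and (A3) are needed only in a neighborhood of $\theta_0$.

\begin{itemize}
\item[(A1)] Distinct parameters give distinct laws. Moreover $|\ell_\theta(\xi)-\ell_{\theta'}(\xi)|\le M(\xi)|\theta-\theta'|$ on $\Theta$, where $\sup_\theta E_\theta M^q<\infty$ for every $q$.

\item[(A2)] At each $\theta$ the log-likelihood is almost surely differentiable, with gradient $s_\theta$, and
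\[
E_\theta|s_{\theta'}-s_{\theta''}|^2\le C|\theta'-\theta''|^\alpha .
\]
The information $I(\theta)=E_\theta s_\theta s_\theta\trans$ is positive definite and continuously differentiable. If $\alpha>1$, its derivative is Lipschitz.

\item[(A3)] Uniformly in $\theta$, as $h\to0$,
\[
4\int\big(p_{\theta+h/2}^{1/2}-p_{\theta-h/2}^{1/2}\big)^2=h\trans I(\theta)h-\kappa_\theta(h)+o(|h|^{2+\alpha}).
\]
Here $\kappa_\theta(rh)=|r|^{2+\alpha}\kappa_\theta(h)$ for real $r$, and $\nabla_h^2\kappa_\theta(h)$ exists and is jointly continuous.
\end{itemize}

Given (A1) and (A2), Appendix B shows that the expansion in (A3) follows from the uniform expansion
\begin{equation}\label{eq:crit}
E_\theta\{h\trans(s_{\theta+h}-s_\theta)\}^2=(1+\alpha)(2+\alpha)\kappa_\theta(h)+o(|h|^{2+\alpha}).
\end{equation}
Thus $\kappa$ measures the roughness of the score, and it vanishes in smooth models. For example, let $Y=(X-\theta)_+^p+e$ with $X$ uniform on $[0,1]$, $e$ an independent standard normal variable and $0<\theta<1$. For $1\le p<3/2$, direct integration gives \eqref{eq:crit} with $\alpha=2p-1$ and $\kappa\ne0$. A kink is the case $p=1$.

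\subsection{Second-order risk}

We estimate $c\trans\theta$ for a fixed $c\neq0$. Put $\sigma_\theta^2=c\trans I(\theta)^{-1}c$. A \emph{loss} is a nonzero function of at most polynomial growth of the form
\[
w(y)=\int_{(0,\infty)}\mathbf 1(|y|>x)\,dw(x),
\]
where $dw$ is a positive measure. Examples are $y^2$, $|y|$ and $\mathbf 1(|y|>x)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The normalized excess of the risk of an estimator $T$ over the first-order bound is
\[
\cE_N(T,\theta)=N^{\alpha/2}\Big[E_\theta w\{\sqrt N(T-c\trans\theta)\}-\int w\,\varphi_{\sigma_\theta}\Big].
\]
We study it on $\Theta_N=\{\theta:|\theta-\theta_0|<\delta_N\}$, where throughout the paper
\begin{equation}\label{eq:radius}
\delta_N\to0,\qquad \delta_N\ge N^{-\nu}\quad\text{for some }\nu<1/2-\alpha/4 .
\end{equation}
The lower bound makes the gain from shrinking toward $\theta_0$ negligible. In the normal location model that gain has order $(N\delta_N^2)^{-1}$ \citep{levit1980,bickel1981}. Local averages are taken with the probability density
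\[
\pi_N(\theta)\propto\exp\{-1/(1-|\theta-\theta_0|^2/\delta_N^2)\},\qquad\theta\in\Theta_N .
\]

\subsection{Parameter estimation}

Let $\widehat\theta$ be any measurable global maximizer of the likelihood on $\Theta$. Let $E^{\rm post}$ denote posterior expectation under the uniform prior on $\Theta$, and let $\bar T=E^{\rm post}(c\trans\theta)$ be the posterior mean. For an odd function $\psi\in C_c^\infty(\mathbb R)$, define
\begin{equation}\label{eq:est}
T_\psi=\bar T+N^{-1/2}E^{\rm post}\psi\{\sqrt N(c\trans\theta-\bar T)\},\qquad
T_\psi^*=T_\psi+N^{-1/2}j_N\mathcal N .
\end{equation}
Here $j_N=N^{-(2+\alpha)/8}$ and $\mathcal N$ is an independent standard normal variable. This small randomization lets us treat discontinuous losses without a Cram\'er condition, which fails for quantile scores.

\section{Asymptotic Properties}

\subsection{The minimax bound}

Write $I$, $\sigma$ and $\kappa$ for the values at $\theta_0$, and define
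\[
\gamma(v)=c\trans I^{-1}\nabla^2\kappa(v)I^{-1}c,\qquad A=2\sigma^{-2}\int_{(0,\infty)}x\varphi_\sigma(x)\,dw(x).
\]
Let $V\sim N(0,I^{-1})$, and let $U$ be an independent real variable with density
\[
y\mapsto (A\sigma^2)^{-1}\int_{x>|y|}\varphi_\sigma(x)\,dw(x).
\]
Replace the component $c\trans V$ of $V$ by $U$ to obtain
\[
S=V+\sigma^{-2}(U-c\trans V)I^{-1}c .
\]
Let $\mu_w$ be the law of $S$, and let $S'$ be an independent copy. Under squared error, $A=2$ and $S\sim N(0,I^{-1})$. For $w(y)=\mathbf 1(|y|>x)$, $U$ is uniform on $[-x,x]$.

\begin{thm}\label{thm:main}
Under (A1)--(A3) and \eqref{eq:radius}, for every loss $w$,
\[
\lim_{N\to\infty}\inf_T\sup_{\theta\in\Theta_N}\cE_N(T,\theta)
=\lim_{N\to\infty}\inf_T\int\cE_N(T,\theta)\pi_N(\theta)\,d\theta
=\cM_w:=\frac A4E\gamma(S-S'),
\]
where the infima are over all, possibly randomized, estimators.
\end{thm}

Theorem \ref{thm:main} adds the exact second term to the local asymptotic minimax bound. Like the first term, it depends on the model only through the Hellinger distance. The next theorem identifies estimators that reach it.

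\begin{thm}\label{thm:attain}
Suppose that the assumptions of Theorem \ref{thm:main} hold.
\begin{itemize}
\item[(i)] Under squared error, $\sup_{\theta\in\Theta_N}|\cE_N(\bar T,\theta)-\cM_w|\to0$.
\item[(ii)] For every loss $w$, $\inf_\psi\limsup_N\sup_{\theta\in\Theta_N}|\cE_N(T_\psi^*,\theta)-\cM_w|=0$.
\end{itemize}
\end{thm}

\subsection{Inefficiency of maximum likelihood}

\begin{thm}\label{thm:mle}
Under the assumptions of Theorem \ref{thm:main}, for every loss $w$,
\[
\lim_{N\to\infty}\int\cE_N(c\trans\widehat\theta,\theta)\pi_N(\theta)\,d\theta=\cM_w^{\rm ML}:=\frac A2E\gamma(S).
\]
If $\gamma\not\equiv0$, then $\cM_w^{\rm ML}>\cM_w>0$. Under squared error, $\cM_w^{\rm ML}=E\gamma(V)=2^{1-\alpha/2}\cM_w$.
\end{thm}

Since a maximum is at least an average, maximum likelihood is not second-order minimax for any loss when $\gamma\not\equiv0$. The proofs show why. Maximum likelihood uses the rough score at a single point, while the optimal estimator averages it over a window of size $N^{-1/2}$ with weights $\mu_w$. The price of other weights $\mu$ is $(A/2)\cD(\mu,\mu_w)$, where
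\begin{equation}\label{eq:energy}
\cD(\mu,\mu')=-\frac12\iint\gamma(v-v')\,d(\mu-\mu')(v)\,d(\mu-\mu')(v')
\end{equation}
is an energy distance in the sense of \citet{szekely2013}.

\section{Application to Multi-Kink Regression}

\subsection{Model descriptions}

Subject $i$ has covariates $W_i=(n_i,(X_{ij},Z_{ij})_{j\le n_i})$ and responses
\begin{equation}\label{eq:kink}
Y_{ij}=Q_\theta(X_{ij},Z_{ij})+e_{ij},\qquad
Q_\theta(x,z)=a_0+a_1x+\sum_{k=1}^K\beta_k(x-t_k)_++z\trans a_2 .
\end{equation}
The subjects are independent and identically distributed, and $K$ is known. When the errors have conditional $\tau$th quantile zero, \eqref{eq:kink} is the regression equation of \citet{wan2021}. The vector $\theta$ collects the coefficients, the kink points and any parameter $\vartheta$ of the error law. We drop the index $i$ and assume the following.

\begin{itemize}
\item[(K1)] $W$ is bounded and its law does not depend on $\theta$. Given $n$ and the $Z_j$, the vector $X=(X_1,\dots,X_n)$ has a continuous, uniformly bounded density on $[x_0,x_1]^n$.

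\item[(K2)] One of the following holds.

(a) Given $W$, the error vector has density $\exp\{-g(e,W,\vartheta)\}$. The function $g$ is twice continuously differentiable in $(e,\vartheta)$. For some $p\ge0$ its first two derivatives are bounded by $C(1+|e|)^p$, and all conditional moments of this bound are bounded in $(W,\vartheta)$. The matrix $E(\nabla g\nabla g\trans\mid W)$ and its derivative in $\vartheta$ are bounded, and continuous in $(X,\vartheta)$.

(b) Given $W$, the errors are independent with density $\lambda\tau(1-\tau)\exp\{-\lambda\rho_\tau(e)\}$, where $\lambda>0$ is known and $\rho_\tau(e)=e\{\tau-\mathbf 1(e<0)\}$.

\item[(K3)] $\Theta$ is compact and convex, and $\theta$ is identifiable. At the interior point $\theta_0$, the information is nonsingular, $x_0<t_1<\dots<t_K<x_1$, and all $\beta_k\ne0$.
\end{itemize}

Case (a) allows within-subject dependence. It includes normal laws, and multivariate $t$ laws with fixed degrees of freedom, whose scale matrices are smooth and uniformly nonsingular. They may be shifted to have $\tau$th quantile zero. In case (b), $\widehat\theta$ minimizes the check loss, so it is the working independence estimator of \citet{wan2021}.

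\subsection{Explicit constants}

Let $J(x)$ be the continuous density at $x$ of the measure $E\sum_j(\partial g/\partial e_j)^2\mathbf 1(X_j\in\cdot)$. In case (b), replace $(\partial g/\partial e_j)^2$ by $\lambda^2\tau(1-\tau)$. Let $\iota_k$ be the coordinate vector of $t_k$, and let $\cX_j=\nabla_\theta Q_\theta(X_j,Z_j)$. With all quantities evaluated at $\theta_0$, set
\[
\Lambda=\sum_{k=1}^K\beta_k^2J(t_k)(c\trans I^{-1}\iota_k)^2(\iota_k\trans I^{-1}\iota_k)^{1/2}
+\lambda^3\tau(1-\tau)E\sum_j(c\trans I^{-1}\cX_j)^2(\cX_j\trans I^{-1}\cX_j)^{1/2},
\]
where the second term is omitted in case (a). Note that $\Lambda>0$ when $c\trans\theta$ is a kink point.

\begin{thm}\label{thm:kink}
Under (K1)--(K3), Assumptions (A1)--(A3) hold with $\alpha=1$. Under squared error,
\[
\cM_w=\Lambda/\sqrt\pi,\qquad \cM_w^{\rm ML}=\sqrt2\,\Lambda/\sqrt\pi .
\]
In case (a) with $K=1$, $c\trans\theta=t_1$ and $w(y)=\mathbf 1(|y|>z\sigma)$, $z>0$,
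\[
\cM_w=\tfrac13z^2\varphi_1(z)\beta_1^2J(t_1)\sigma^3,\qquad
\cM_w^{\rm ML}=\tfrac12z^2\varphi_1(z)\beta_1^2J(t_1)\sigma^3 .
\]
\end{thm}

The second part concerns the interval $T\pm z\sigma/\sqrt N$. For every estimator $T$, its average coverage falls below the normal approximation by at least $\{\cM_w+o(1)\}N^{-1/2}$. Hence two thirds of the leading deficit of maximum likelihood belong to the problem, and one third can be removed.

The Gaussian constant is also the answer to a distribution-free problem.

\begin{thm}\label{thm:free}
Suppose that (K1) and (K3) hold for the working model $e\mid W\sim N\{0,\Sigma(W)\}$, where $\Sigma$ is known and continuous, with eigenvalues bounded away from zero and infinity. Let $\mathcal F$ be any class of conditional error laws that contains this one. Assume that all its members have mean zero and covariance $\Sigma(W)$, and that $\sup_{\mathcal F}E|e|^q<\infty$ for every $q$. Compute $\sigma_\theta$, $\cM_w$ and the estimators from the working model. Then, under \eqref{eq:radius} with $\alpha=1$, the minimax limit in Theorem \ref{thm:main} and both parts of Theorem \ref{thm:attain} hold with the suprema taken over $\Theta_N\times\mathcal F$.
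\end{thm}

\subsection{Numerical illustration}

Consider one kink, no $Z_{ij}$, a uniform threshold covariate, and independent errors with a common known smooth density. Let the two regimes have lengths $L_-$ and $L_+$, and put ${\rm se}=\sigma/\sqrt N$. The two fitted lines have asymptotic variances $4/\{NJ(t_1)L_\pm\}$ at the kink. Hence
\[
\varpi:=N^{-1/2}\beta_1^2J(t_1)\sigma^3=4\,{\rm se}\,(L_-^{-1}+L_+^{-1}).
\]
Theorem \ref{thm:kink} gives the following two-term approximations. The numbers in parentheses are for ${\rm se}=0.1$ and $L_\pm=3$.
\begin{center}
\begin{tabular}{lcc}
\hline
&Mean squared error$/{\rm se}^2$&Coverage of $T\pm1.96\,{\rm se}$\\
\hline
First-order theory&1&0.95\\
Best possible&$1+0.564\varpi$ \ (1.15)&$0.95-0.075\varpi$ \ (0.93)\\
Maximum likelihood&$1+0.798\varpi$ \ (1.21)&$0.95-0.112\varpi$ \ (0.92)\\
\hline
\end{tabular}
\end{center}
These inputs resemble the first design of \citet{wan2021}, and the deficits have a similar size. The comparison is only indicative. That design has two kinks, its standard errors are estimated, and its estimators do not maximize the true likelihood.

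\section{Conclusion}

Under (A1)--(A3) we have found the exact second-order minimax risk, estimators that reach it, and the amount by which maximum likelihood misses it. Some questions remain. First, the expansion for maximum likelihood is proved for local averages, and not at each parameter value. Second, the losses refer to intervals of fixed width, so studentization is not covered. Third, we do not obtain the second-order bound for the model in which only one conditional quantile of the errors is restricted. There the unknown error density may contribute terms of its own.

\appendix

\section{Proofs for Section 3}

We expand smooth functionals of the log-likelihood process around its Gaussian limit (Lemmas \ref{lem:mom}--\ref{lem:master}). This gives the risk of $T_\psi^*$ (Lemma \ref{lem:point}). We then compute how far an estimator is from the Bayes risk (Lemmas \ref{lem:energy} and \ref{lem:post}). Two tools are standard: Lindeberg's replacement method with a correction term \citep[cf.][]{gotze1981}, and conditioning outside a small block to bound a characteristic function \citep[cf.][]{bickel1986}.

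\subsection{Notation and preliminary bounds}

Let $\theta\in\Theta_N$ be the true value. All bounds are uniform in $\theta$. After a linear change of parameter depending continuously on $\theta$, we may take $I(\theta)$ to be the identity. The objects $\sigma=|c|$, $A$, $\kappa$, $\gamma$ and $\mu_w$ are now evaluated at $\theta$. They converge to their values at $\theta_0$. The vectors $\zeta$ and $V$ are standard normal, with density $\varphi$, and independent of everything else. Put
\[
\eps=N^{-\alpha/4},\qquad\text{so that }N^{-1/2}=\eps^{2/\alpha}\text{ with }2/\alpha>1 .
\]
The positive constants $C$ and $c_0$ may change from line to line.

A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. An event is \emph{overwhelming} if its complement has negligible probability. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le N^{o(1)}a$ on an overwhelming event, with a deterministic $o(1)$. By Markov's inequality and a diagonal argument, this follows if $\|X\|_q\le C_qN^{C/q+o(1)}a$ for all large $q$. The variables below have moments bounded by powers of $N$, so exceptional events can be ignored in expectations.

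Let $\theta_u=\theta+u/\sqrt N$, $\Delta_u=\ell_{\theta_u}-\ell_\theta$, $s_u=s_{\theta_u}$ and $s=s_0$. Define
\[
L(u)=\sum_i\Delta_u(\xi_i),\quad \zeta_N=N^{-1/2}\sum_is(\xi_i),\quad l_z(u)=z\trans u,\quad q_z(u)=z\trans u-|u|^2/2 .
\]
Fix a small $r>0$. Put $G=L-q_{\zeta_N}$ on $\{|u|\le r\sqrt N\}$ and $G=0$ elsewhere. Then
\[
\bar L:=q_{\zeta_N}+G=E\bar L+N^{-1/2}\sum_iB_i ,
\]
where the $B_i$ are independent copies of a centered random element $B$ of the Hilbert space $\cH=L^2\{(1+|u|)^{-d-13}du\}$. Its norm is written $\|\cdot\|$. Since $\sqrt N\Delta_u=\int_0^1u\trans s_{tu}\,dt$, Assumptions (A1) and (A2) give
\begin{equation}\label{eq:basic}
|\sqrt N\Delta_u|\le CM|u|,\qquad \|\sqrt N\Delta_u-u\trans s\|_2\le C\eps|u|^{1+\alpha/2}\qquad(|u|\le r\sqrt N).
\end{equation}
So $\|B\|$ has bounded moments of all orders, and $E\|B-l_s\|^2\le C\eps^2$.

\begin{lem}\label{lem:mom}
Let $m_N(u)=E\bar L(u)+|u|^2/2$ and $\Gamma_N(u,u')={\rm Cov}\{\bar L(u),\bar L(u')\}-u\trans u'$. Up to errors bounded by $o(\eps^2)(1+|u|)^6$ and $o(\eps^2)(1+|u|+|u'|)^6$ respectively,
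\begin{align*}
m_N(u)&=\tfrac12\eps^2\kappa(u)+N^{-1/2}P_1(u),\\
\Gamma_N(u,u')&=\tfrac12\eps^2\{\kappa(u-u')-\kappa(u)-\kappa(u')\}+N^{-1/2}P_2(u,u'),
\end{align*}
where $P_1$ and $P_2$ are homogeneous cubic polynomials with bounded coefficients.
\end{lem}

\begin{proof}
Let $|u|,|u'|\le r\sqrt N$. Taylor's formula and $Ee^{\Delta_u}=1$ give
\begin{align*}
E\Delta_u&=-\tfrac12E\Delta_u^2-\tfrac16E\Delta_u^3+O(|u|^4/N^2),\\
4E(e^{\Delta_u/2}-e^{\Delta_{u'}/2})^2&=E\big[(\Delta_u-\Delta_{u'})^2\{1+\tfrac12(\Delta_u+\Delta_{u'})\}\big]+O\{(|u|+|u'|)^4/N^2\}.
\end{align*}
For the remainders we used $E_\theta(M^4e^{\Delta_u})=E_{\theta_u}M^4\le C$. By \eqref{eq:basic}, $N$ times each third moment above is $N^{-1/2}$ times a homogeneous cubic, up to $C\eps N^{-1/2}(1+|u|+|u'|)^4$. The left side of the second line is the quantity in (A3), with midpoint $\theta_{(u+u')/2}$. Expanding $I$ at that midpoint to first order gives
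\[
NE(\Delta_u-\Delta_{u'})^2=|u-u'|^2-\eps^2\kappa(u-u')+N^{-1/2}\times\text{(homogeneous cubic)}
\]
with an error of the stated size. Taking $u'=0$ gives the formula for $m_N$. Polarization gives the one for $\Gamma_N$, because $NE\Delta_uE\Delta_{u'}=O(|u|^2|u'|^2/N)$.

If $|u|$ or $|u'|$ exceeds $r\sqrt N$, every term in the statement is $O\{(1+|u|+|u'|)^4\}$, hence $O\{N^{-1}(1+|u|+|u'|)^6\}$.
\end{proof}

Fix a smooth even probability density $\chi$ supported in the unit ball, and let $\chi_\eta(v)=\eta^{-d}\chi(v/\eta)$. We take $\eta=\eps^{b_0}$, where $b_0\in(0,1/2)$ is a small constant chosen in Lemma \ref{lem:energy}.

\begin{lem}\label{lem:path}
There is a sequence $R=N^{o(1)}$, $R\ge\log^2N$, such that the following hold with $\BB=\{|u|\le R\}$.
\begin{itemize}
\item[(a)] On an overwhelming event, $|\zeta_N|\le R/4$, $|G(u)|\le N(1+|u|)^2$ for all $u$, and $L(u)\le-c_0|u|^2$ whenever $\theta_u\in\Theta$ and $|u|\ge R/2$.
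\item[(b)] $\|G\|\prec\eps$, $\sup_\BB|G|\prec\eps$ and $\sup_{u,u'\in\BB}|G(u)-G(u')|/|u-u'|^{1/2}\prec\eps$.
\item[(c)] The vector $\widehat u=\sqrt N(\widehat\theta-\theta)$ satisfies $\widehat u-\zeta_N\prec\eps$ and $\widehat u=\zeta_N+\nabla(G*\chi_\eta)(\zeta_N)+O_\prec(\eps^{1+c_0})$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The Kullback--Leibler divergence dominates the squared Hellinger distance. By (A3), identifiability and compactness, $EL(u)\le-c_0|u|^2$ whenever $\theta_u\in\Theta$. Rosenthal's inequality gives $\|\zeta_N\|_q\le C_q$ and $\|L(u)-EL(u)\|_q\le C_q|u|$. On an overwhelming event $L$ and $EL$ have Lipschitz constants at most $N^{3/4}$. A union bound over a net of mesh $N^{-1}$ then gives $\sup_u|L(u)-EL(u)|/(1+|u|)\prec1$. This proves (a).

(b) The bound on $\|G\|$ follows from Lemma \ref{lem:mom} and Rosenthal's inequality applied to $B_i-l_{s(\xi_i)}$. On $\BB$ the function $G$ is Lipschitz, with weak gradient $N^{-1/2}\sum_i(s_u-s)(\xi_i)+u$. Since $E(s_ue^{\Delta_u})=0$,
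\[
E\nabla G(u)=u-\sqrt NE(s_u\Delta_u)+O(|u|^2/\sqrt N).
\]
Write $s_u\Delta_u-s_{u'}\Delta_{u'}=(s_u-s_{u'})\Delta_u+s_{u'}(\Delta_u-\Delta_{u'})$, and note that $Es_us_{u'}\trans$ is within $CR\eps$ of the identity on $\BB$. This bounds the mean of $\nabla G(u)-\nabla G(u')$. Rosenthal's inequality bounds its centered part. We obtain
\begin{equation}\label{eq:incr}
\|\nabla G(u)-\nabla G(u')\|_q\le C_qR^2\big(\eps|u-u'|^{\alpha/2}+N^{-1/2+1/q}\big),\qquad u,u'\in\BB .
\end{equation}
Take $u'=0$, where $\nabla G$ vanishes, and use \eqref{eq:incr} with arbitrarily large exponents. This gives $\|\nabla G\|_{L^q(\BB)}\prec\eps$ for each $q$. Morrey's inequality states that, on any ball and for $q>d$,
\[
|f(u)-f(u')|\le C_q|u-u'|^{1-d/q}\|\nabla f\|_{L^q}.
\]
With $q=2d$ and $G(0)=0$, this proves (b).

(c) By (a), $\widehat u\in\BB$. Since $L(\widehat u)\ge L(\zeta_N)$,
\[
|\widehat u-\zeta_N|^2/2\le G(\widehat u)-G(\zeta_N)\le C_q\|\nabla G\|_{L^q(\BB)}|\widehat u-\zeta_N|^{1-d/q}.
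\]
As $q$ is arbitrary, $\widehat u-\zeta_N\prec\eps$. The vector $v_0=\nabla(G*\chi_\eta)(\zeta_N)$ is bounded by $C\eta^{-d/q}\|\nabla G\|_{L^q(\BB)}$, so $v_0\prec\eps$ as well. Hence $\widehat u$ and $\zeta_N+v_0$ lie in the ball of radius $\eta$ about $\zeta_N$. By Jensen's inequality and \eqref{eq:incr}, the $L^q$ norm of $\nabla G-v_0$ on that ball is at most
\[
C\Big(\eta^{-d}\iint_{u,u'\in\BB,\ |u-u'|\le2\eta}|\nabla G(u)-\nabla G(u')|^q\Big)^{1/q}\prec\eps\eta^{\alpha/2}+N^{-1/2}\le2\eps^{1+c_1},
\]
where $c_1>0$ does not depend on $q$. Up to a constant, $L(u)=-|u-\zeta_N-v_0|^2/2+(G-l_{v_0})(u)$. Compare $\widehat u$ with $\zeta_N+v_0$ and apply Morrey's inequality to $G-l_{v_0}$. This gives $|\widehat u-\zeta_N-v_0|^{1+d/q}\prec\eps^{1+c_1}$. Now take $q$ large.
\end{proof}

For a bounded bilinear form $\mathcal Q$ on $\cH$, write $\mathcal Q[\Gamma_N]=E\mathcal Q[B,B]-E\mathcal Q[l_s,l_s]$.

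\begin{lem}\label{lem:master}
Let $F\in C^6(\cH)$ satisfy $\|F^{(j)}(x)\|\le C_F(1+\|x\|)^p$ for $0\le j\le6$ and a fixed $p$. Then
\begin{align*}
EF(\bar L)={}&EF(q_\zeta)+EF'(q_\zeta)[m_N]+\tfrac12EF''(q_\zeta)[\Gamma_N]\\
&+\tfrac16N^{-1/2}EF'''(q_\zeta)[l_s,l_s,l_s]+O\{C_F(\eps N^{-1/2}+\eps^4)\}.
\end{align*}
The remainder is $O(C_F\eps^{2+c_0})$, with $c_0$ depending only on $\alpha$.
\end{lem}

\begin{proof}
Take $C_F=1$. Let $L^G$ be Gaussian with the mean and covariance of $\bar L$. Replace the $B_i$ one at a time by Gaussian elements with the same covariance, and expand to fourth order. All intermediate sums have bounded moments. The $i$th replacement contributes $\frac16N^{-3/2}EF'''(H_i)[B,B,B]+O(N^{-2})$, where $H_i$ is the sum of $E\bar L$ and the other summands. The same replacements applied to $F'''$ change $H_i$ into $L^G$ at a cost $O(N^{-1/2})$. Therefore
\[
EF(\bar L)=EF(L^G)+\tfrac16N^{-1/2}EF'''(L^G)[B,B,B]+O(N^{-1}).
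\]

By Lemma \ref{lem:mom}, $\|m_N\|$ and the Hilbert--Schmidt norm of $\Gamma_N$ are $O(\eps^2+N^{-1/2})$. The operator $\Gamma_N$ is the covariance of $B-l_s$, whose trace is $O(\eps^2)$, plus an operator of rank at most $2d$. So its trace norm is also $O(\eps^2+N^{-1/2})$.

Interpolate linearly the mean and covariance between those of $q_\zeta$ and $L^G$. By Gaussian integration by parts, the derivative of $EF$ along this path is $E\{F'[m_N]+\frac12F''[\Gamma_N]\}$. Applying this formula twice shows that the second derivative is $O(\eps^4+N^{-1})$. In the third-order term, the same interpolation replaces $L^G$ by $q_\zeta$, and then we replace $B$ by $l_s$. These two changes cost $O(\eps N^{-1/2})$.
\end{proof}

\subsection{The risk of the posterior estimators}

Put $k(y)=\{1-E\psi'(c\trans V)\}y+\psi(y)$ and $k_1(v)=k(c\trans v)\varphi(v)$. Decompose $v=tc/\sigma+v_\perp$ with $v_\perp\perp c$, and let $\varphi_\perp$ be the standard normal density on $c^\perp$. Let $\mu_\psi$ be the signed measure with density $\sigma^{-1}\varphi_\perp(v_\perp)\int_{|t|}^\infty k(\sigma x)\varphi_1(x)\,dx$. Its total mass is $Ek'(c\trans V)=1$. In the sense of distributions,
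\begin{equation}\label{eq:kernels}
k_1=-c\trans\nabla\mu_\psi,\qquad w'(c\trans v)\varphi(v)=-A\,c\trans\nabla\mu_w .
\end{equation}

\begin{lem}\label{lem:point}
For every loss $w$ and every $\psi$ as in \eqref{eq:est},
\[
\cE_N(T_\psi^*,\theta)=\cM_w+(A/2)\cD(\mu_\psi,\mu_w)+o(1).
\]
Under squared error the same holds for $T_\psi$.
\end{lem}

\begin{proof}
\emph{Step 1: a smooth approximation.} For a function $y$, let $E_y$ be expectation under the density proportional to $\varphi(v)e^{y(v)}$. Put
\[
\mathcal T(y)=E_y(c\trans v)+E_y\psi\{c\trans v-E_y(c\trans v)\}.
\]
Expanding the exponential gives, when $\sup|y|\le1$,
\[
\mathcal T(y)=\cA_1[y]+\cA_2[y,y]+O(\sup|y|^3),\qquad \cA_1[y]=\int k_1y .
\]
Here $\cA_2[y,y]$ is a finite sum of terms $E\{f(V)y(V)^2\}$ and $E\{f_1(V)y(V)\}E\{f_2(V)y(V)\}$, where the $f$'s are smooth with polynomially bounded derivatives. Like $\mathcal T$, the forms $\cA_1$ and $\cA_2$ are unchanged when a constant is added to $y$, and they change sign when $y$ is replaced by $y(-\cdot)$.

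For $x\in\cH$ let $\Pi x=E\{Vx(V)\}$, so that $\Pi q_z=\Pi l_z=z$. Define
\[
\cP(x)=c\trans z+\cA_1[y]+\cA_2[y,y],\qquad z=\Pi x,\quad y=(x-q_z)(z+\cdot).
\]
After the substitution $u=z+v$, the shift by $z$ acts only on Schwartz kernels. So $\cP$ is smooth on $\cH$, and each derivative is bounded by a polynomial in $\|x\|$. We have $\cP(q_z)=c\trans z$ and
\begin{equation}\label{eq:jet}
\cP'(q_z)[y]=\cA_1[y(z+\cdot)],\qquad \cP''(q_z)[y,y]=2\cA_2[y(z+\cdot),y(z+\cdot)].
\end{equation}
To see this, take a bounded $y$ and expand the estimator computed from the density proportional to $\exp(q_z+ty)$ in two ways. Centering at $z$ gives $c\trans z+t\cA_1+t^2\cA_2+O(t^3)$, with the forms evaluated at $y(z+\cdot)$. Centering at $z+t\Pi y$ gives $\cP(q_z+ty)+O(t^3)$; here the perturbation grows linearly, which is harmless under a Gaussian weight. Bounded functions are dense in $\cH$, so \eqref{eq:jet} follows.

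By Lemma \ref{lem:path}, the region outside $\BB$ contributes negligibly to the posterior and to these forms. Also $\Pi\bar L-\zeta_N=\Pi G\prec\eps$. Centering at $\Pi\bar L$ and at $\zeta_N$ respectively gives
\begin{equation}\label{eq:Tpsi}
\sqrt N(T_\psi-c\trans\theta)=\cP(\bar L)+O_\prec(\eps^3)=c\trans\zeta_N+\int k_1(v)G(\zeta_N+v)\,dv+O_\prec(\eps^2).
\end{equation}

\emph{Step 2: the characteristic function.} Fix a small $b>0$. We claim that $Ee^{i\omega\cP(\bar L)}$ is negligible, uniformly in $N^b\le|\omega|\le N^{1/2-b}$. Let $m=\lceil N^{1+b/2}/\omega^2\rceil$, and put
\[
\bar B=N^{-1/2}\sum_{j\le m}B_j,\qquad \bar\zeta=N^{-1/2}\sum_{j\le m}s(\xi_j),\qquad L'=\bar L-\bar B .
\]
The element $L'$ is independent of the first $m$ subjects. Rosenthal's inequality and Lemma \ref{lem:path} give
\[
\|\bar B\|\prec\frac{N^{b/4}}{|\omega|},\qquad
\|\bar B-l_{\bar\zeta}\|\prec\frac{\eps N^{b/4}}{|\omega|}+N^{-1/2},\qquad
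\|L'-q_{\Pi L'}\|\prec\eps+\frac{N^{b/4}}{|\omega|}.
\]
Expand $\omega\cP(L'+\bar B)$ in $\bar B$. The term of order $j\ge2$, and likewise the remainder of that order, is $O_\prec(N^{-b(3j/4-1)})$. Since $\cP'(q_z)[l_{\bar\zeta}]=c\trans\bar\zeta$ for all $z$, the linear term is $\omega c\trans\bar\zeta+O_\prec(N^{-b/2})$ when $b$ is small. So, for any given $p$,
\[
\omega\cP(\bar L)=\omega\cP(L')+\omega c\trans\bar\zeta+\mathcal R+O_\prec(N^{-p}),
\]
where $\mathcal R\prec N^{-b/2}$ is a polynomial of bounded degree in $\bar B$ with coefficients depending on $L'$.

Replace $e^{i\mathcal R}$ by a Taylor polynomial with error $O_\prec(N^{-p})$, and multiply out the sums. This yields polynomially many terms with polynomially bounded moments. Apart from the factor $e^{i\omega c\trans\bar\zeta}$, each term involves at most $C_p$ of the first $m$ subjects. Integrating over the others gives a factor of modulus at most
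\[
|E\exp(i\omega c\trans s/\sqrt N)|^{m-C_p}\le\exp(-c_0N^{b/2}).
\]
This proves the claim.

\emph{Step 3: smoothing the loss.} Let $f_N$ be the density of $\cP(\bar L)+j_N\mathcal N$, and take $b<(2-\alpha)/8$. By Step 2 and the Gaussian factor, the modulus of its Fourier transform has negligible integral over $|\omega|>N^b$. In particular $f_N\le CN^b$.

Let $\Psi$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $\Psi_N(y)=N^b\Psi(N^by)$. Then $\sup|f_N-f_N*\Psi_N|$ is negligible, and both functions have bounded absolute moments of all orders. Hence $\int wf_N$ differs negligibly from $Ew_N\{\cP(\bar L)\}$, where $w_N=w*\Psi_N*\varphi_{j_N}$.

By the bound on $f_N$, the first remainder in \eqref{eq:Tpsi} changes the probability of any interval by $O(N^b\eps^{5/2})$. Integrate this against $dw(x)$ over $x\le N^b$; larger $x$ contribute negligibly. For small $b$ we get
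\[
Ew\{\sqrt N(T_\psi^*-c\trans\theta)\}=Ew_N\{\cP(\bar L)\}+o(\eps^2).
\]
Under squared error this holds for $T_\psi$ with $w_N=w$, directly from \eqref{eq:Tpsi}.

\emph{Step 4: the constant.} Apply Lemma \ref{lem:master} to $F=w_N\circ\cP$. Here $C_F=O(N^{6b})$, so the remainder is $o(\eps^2)$ for small $b$. The third-order term is a multiple of $Ew_N'''(c\trans\zeta)$, which is zero because $w_N$ is even. Insert Lemma \ref{lem:mom} and \eqref{eq:jet} in the other terms. Three kinds of contribution vanish.
\begin{itemize}
\item The cubics $P_1$ and $P_2$ contribute zero, since $F\{x(-\cdot)\}=F(x)$ and $q_\zeta(-\cdot)$ has the law of $q_\zeta$.
\item The terms $\kappa(u)$ and $\kappa(u')$ of $\Gamma_N$ contribute zero, since $F$ is unchanged by adding a constant to $x$.
\item The pairing of $\cP''(q_\zeta)$ with $\kappa(u-u')$ does not depend on $\zeta$, by \eqref{eq:jet}. It is multiplied by $w_N'(c\trans\zeta)$, which has mean zero.
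\end{itemize}
The errors of Lemma \ref{lem:mom} contribute $o(\eps^2)$. Indeed, integration by parts in $\zeta$ moves the derivatives from $w_N$ to $\varphi$ and the Schwartz kernels, and $|w_N(y)|\le C(1+|y|)^C$. What remains is
\[
Ew_N(c\trans\zeta)+\frac{\eps^2}2E\Big\{w_N'(c\trans\zeta)\int k_1(v)\kappa(\zeta+v)\,dv\Big\}
+\frac{\eps^2}4Ew_N''(c\trans\zeta)\iint k_1(v)k_1(v')\kappa(v-v')\,dv\,dv' .
\]
Each expectation is the integral of $w_N$ against a Schwartz function. So $w_N$ may be replaced by $w$ at a cost $O(j_N^2)=o(\eps^2)$. Now $Ew''(c\trans\zeta)=A$ in the sense of distributions. Using \eqref{eq:kernels}, the symmetry of $\mu_w$ and two integrations by parts, the coefficient of $\eps^2$ becomes
\[
\frac A2\iint\gamma(v-v')\,d\mu_w\,d\mu_\psi-\frac A4\iint\gamma(v-v')\,d\mu_\psi\,d\mu_\psi=\cM_w+\frac A2\cD(\mu_\psi,\mu_w).\qedhere
\]
\end{proof}

\subsection{The distance from the Bayes risk}

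For a symmetric probability measure $\mu$ with $\mu(|v|>x)\le Ce^{-x^2/C}$, define
\[
a(\mu)=-\int G(\zeta_N+v)\,c\trans\nabla(\mu*\chi_\eta)(v)\,dv .
\]

\begin{lem}\label{lem:energy}
If $b_0$ is small enough, then for any two such measures
\[
E\{a(\mu)-a(\mu')\}^2=\eps^2\cD(\mu,\mu')+o(\eps^2).
\]
Moreover, $\gamma$ is conditionally negative definite.
\end{lem}

\begin{proof}
Let $k_\eta=-c\trans\nabla\{(\mu-\mu')*\chi_\eta\}$ and $f_\eta(z,x)=\int k_\eta(v)x(z+v)\,dv$. The kernel is odd and annihilates affine functions, so $f_\eta(z,q_{z'})=0$ for all $z,z'$. Hence
\[
a(\mu)-a(\mu')=f_\eta(\zeta_N,G)=f_\eta(\Pi\bar L,\bar L)+O_\prec(\eta^{-C}\eps^2),
\]
and both sides are $O_\prec(\eta^{-C}\eps)$. The functional $F(x)=f_\eta(\Pi x,x)^2$ has $C_F=O(\eta^{-C})$, with $C$ independent of $b_0$. It satisfies $F(q_z)=0$, $F'(q_z)=0$ and $F''(q_z)[y,y]=2f_\eta(z,y)^2$. Its third derivative at $q_z$ along $l_s$ is zero. For small $b_0$, Lemma \ref{lem:master} gives
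\[
E\{a(\mu)-a(\mu')\}^2=Ef_\eta(\zeta,B)^2+o(\eps^2).
\]

On $|u|<r\sqrt N$ we have $\nabla B(u)=s_u-Es_u$, and the rest of the space contributes negligibly. Integrate by parts and apply (A2) with Minkowski's inequality. For fixed $\eta_0>0$ and large $N$, this gives
\[
\|f_\eta(\zeta,B)-f_{\eta_0}(\zeta,B)\|_2\le C\eps\eta_0^{\alpha/2}.
\]
Each monomial of $P_2$ has degree at most one in $u$ or in $u'$. So $k_{\eta_0}\otimes k_{\eta_0}$ annihilates every shift of $P_2$, as well as of $u\trans u'$, $\kappa(u)$ and $\kappa(u')$. Lemma \ref{lem:mom} therefore yields
\[
\eps^{-2}Ef_{\eta_0}(\zeta,B)^2=\frac12\iint k_{\eta_0}(v)k_{\eta_0}(v')\kappa(v-v')\,dv\,dv'+o(1)=\cD(\mu*\chi_{\eta_0},\mu'*\chi_{\eta_0})+o(1).
\]
Let $N\to\infty$ and then $\eta_0\to0$ to get the first claim.

The last display does not use symmetry. It holds with $\mu-\mu'$ replaced by any finitely supported signed measure of total mass zero. Its left side is nonnegative, which proves the second claim.
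\end{proof}

Now let $\theta$ be drawn from $\pi_N$ and the data from $p_\theta$. Probabilities refer to this joint law. Let $\varrho(a)$ be the posterior expected loss, under the prior $\pi_N$, of the action $c\trans\theta+(c\trans\zeta_N+a)/\sqrt N$.

\begin{lem}\label{lem:post}
We have $a(\mu_w)\prec\eps$. For any random variable $a\prec\eps$,
\[
\varrho(a)-\inf\varrho=(A/2)\{a-a(\mu_w)\}^2+O_\prec(\eps^{2+c_0}).
\]
\end{lem}

\begin{proof}
On an overwhelming event, $1-|\theta-\theta_0|^2/\delta_N^2\ge\log^{-2}N$. Then $\pi_N(\theta_u)/\pi_N(\theta)\le\exp(\log^2N)$ for all $u$. By \eqref{eq:radius}, the logarithm of this ratio has Lipschitz constant $O(\eps^{1+c_0})$ on $\BB$.

Let $\widetilde G$ be the sum of $G$ and this logarithm on $\BB$, and put $\widetilde G(u)=\widetilde G(Ru/|u|)$ outside $\BB$. Define $1+h(v)=e^{\widetilde G(\zeta_N+v)}/\int e^{\widetilde G(\zeta_N+\cdot)}\varphi$. By Lemma \ref{lem:path}(a) and $R\ge\log^2N$, the posterior density of $v=u-\zeta_N$ differs negligibly from $\varphi(1+h)$ in $L^1$, also with polynomial weights. By Lemma \ref{lem:path}(b), the supremum of $|h|$ and its H\"older constant of order $1/2$ are $O_\prec(\eps)$. Also, uniformly for $\zeta_N+v\in\BB$,
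\begin{equation}\label{eq:h}
h(v)=G(\zeta_N+v)+\text{constant}+O_\prec(\eps^{1+c_0}).
\end{equation}

Only actions with $|a|\le C\sqrt N$ matter for the infimum, because $\Theta$ is bounded. For these, up to a negligible error,
\[
\varrho(a)=\int w(y-a)f(y)\,dy,\qquad f=\varphi_\sigma(1+\bar h),\quad \bar h(y)=E\{h(V)\mid c\trans V=y\}.
\]
Let $\varrho_0$ be the same integral with $h=0$. It increases with $|a|$, and $\varrho_0(a)-\varrho_0(0)\ge c_0\min(a^2,1)$. The contribution of $h$ to $\varrho(a)-\varrho(0)$ is at most $C|a|\sup|h|$ for $|a|\le1$, and at most $\{\varrho_0(a)+\varrho_0(0)\}\sup|h|$ for every $a$. So the infimum can be restricted to $|a|\le N^{o(1)}\eps$. In any such range,
\begin{align*}
\varrho(a)-\varrho(0)&=\int\!\int_0^a\{f(t-x)-f(t+x)\}\,dt\,dw(x)+\text{negligible}\\
&=\frac A2a^2-a\int\{\bar h(x)-\bar h(-x)\}\varphi_\sigma(x)\,dw(x)+O_\prec(\eps^{5/2}).
\end{align*}
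By \eqref{eq:kernels}, the last integral is $A$ times the integral of $h$ against $-c\trans\nabla\mu_w$. This is a finite signed measure with mass zero and Gaussian tails. By \eqref{eq:h} we may replace $h$ by $G(\zeta_N+\cdot)$. We may then replace $G$ by $G*\chi_\eta$ at a cost $O_\prec(\eps\eta^{1/2})$. So the integral, which is $O_\prec(\eps)$, equals $A\,a(\mu_w)+O_\prec(\eps^{1+c_0})$. Completing the square finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}--\ref{thm:mle}}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
For $\psi=0$, the measure $\mu_\psi$ is standard normal. So is $\mu_w$ under squared error, and Lemma \ref{lem:point} gives (i).

For (ii), choose losses $\widetilde w$ such that $d\widetilde w$ has a density in $C_c^\infty(0,\infty)$ and $\varphi_\sigma\,d\widetilde w\to\varphi_\sigma\,dw$ weakly and with all moments. Take $\psi=\widetilde w'/\widetilde A$, where $\widetilde A$ is the constant $A$ for $\widetilde w$ at $\theta_0$. At $\theta_0$ we have $E\psi'(c\trans V)=1$, so $\mu_\psi=\mu_{\widetilde w}$. Since $\gamma$ is continuous with polynomial growth, $\cD(\mu_{\widetilde w},\mu_w)\to0$. Apply Lemma \ref{lem:point}.
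\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal B_N=\inf_T\int\cE_N(T,\theta)\pi_N(\theta)\,d\theta$. Suppose that an estimator satisfies
\begin{equation}\label{eq:form}
\sqrt N(T-c\trans\theta)=c\trans\zeta_N+a(\mu)+O_\prec(\eps^{1+c_0}),\qquad a(\mu)\prec\eps .
\end{equation}
Its average risk exceeds the Bayes risk by the mean of $\varrho-\inf\varrho$ at its action. Lemmas \ref{lem:energy} and \ref{lem:post} give
\begin{equation}\label{eq:regret}
\int\cE_N(T,\theta)\pi_N(\theta)\,d\theta-\mathcal B_N\to(A/2)\cD(\mu,\mu_w).
\end{equation}
By \eqref{eq:Tpsi}, Lemma \ref{lem:path}(b) and $j_N=O(\eps^{1+c_0})$, the estimator $T_0^*$ satisfies \eqref{eq:form} with $\mu$ standard normal. Comparing \eqref{eq:regret} with Lemma \ref{lem:point} shows that $\mathcal B_N\to\cM_w$. The minimax value is at least $\mathcal B_N$. Its upper limit is at most $\cM_w$ by Theorem \ref{thm:attain}(ii).
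\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
By Lemma \ref{lem:path}(c), $c\trans\widehat\theta$ satisfies \eqref{eq:form} with $\mu$ the point mass at zero. For this measure $\cD(\mu,\mu_w)=E\gamma(S)-\frac12E\gamma(S-S')$. So \eqref{eq:regret} gives the limit $(A/2)E\gamma(S)$.

The function $\gamma$ is continuous, even, conditionally negative definite and homogeneous of degree $\alpha<2$. By the L\'evy--Khintchine formula, $\gamma(v)=\int(1-\cos\omega\trans v)\,\Omega(d\omega)$ for a positive measure $\Omega$ on $\mathbb R^d\setminus\{0\}$. There is no quadratic part because $\alpha<2$. The law $\mu_w$ is symmetric and has a density, so its characteristic function is real and $|\widehat\mu_w(\omega)|<1$ for $\omega\neq0$. If $\gamma\not\equiv0$, then $\Omega\ne0$ and
\[
\cM_w=\frac A4\int(1-\widehat\mu_w^{\,2})\,d\Omega>0,\qquad
\cM_w^{\rm ML}-\cM_w=\frac A4\int(1-\widehat\mu_w)^2\,d\Omega>0 .
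\]
Under squared error, $A=2$ and $S-S'$ has the law of $\sqrt2V$. Hence $\cM_w=2^{\alpha/2-1}E\gamma(V)$.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof that \eqref{eq:crit} implies the expansion in (A3)]
For a unit vector $v$, consider the curve $x(t)=2p_{\theta+tv}^{1/2}$ in $L^2$. It is the integral of $\dot x(t)=v\trans s_{\theta+tv}\,p_{\theta+tv}^{1/2}$. With all integrals over $[-r/2,r/2]$,
\[
\|x(r/2)-x(-r/2)\|^2=r\int\|\dot x(t)\|^2dt-\frac12\iint\|\dot x(t)-\dot x(t')\|^2dt\,dt' .
\]
The first term is $r^2v\trans I(\theta)v+o(r^{2+\alpha})$ by (A2). By (A1), changing the factor $p^{1/2}$ in $\dot x$ from $t'$ to $t$ costs $O(|t-t'|)$ in norm. So \eqref{eq:crit} gives
\[
\|\dot x(t)-\dot x(t')\|^2=\{(1+\alpha)(2+\alpha)\kappa_\theta(v)+o(1)\}|t-t'|^\alpha .
\]
Half of the double integral of this expression is $r^{2+\alpha}\{\kappa_\theta(v)+o(1)\}$.
\end{proof}

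\begin{proof}[Proof of Theorem \ref{thm:kink}]
The function $Q_\theta$ is bounded and Lipschitz in $\theta$. So (A1) holds with $M=C(1+|Y|)^p$, where $p=0$ in case (b). The log-likelihood is differentiable at $\theta$ unless some $X_j$ equals a kink point or, in case (b), some residual is zero. These events have probability zero.

Conditionally on $n$ and the $Z_j$, the information is a sum of integrals over boxes whose sides are the regimes between kink points. On each box the integrand and its derivative in $\theta$ are bounded and continuous. The Leibniz rule and dominated convergence show that $I(\theta)$ is continuously differentiable.

Compare the scores at two nearby parameter values that differ by $h$. Say that a \emph{crossing} occurs if some $X_j$ lies between the two values of some $t_k$ or, in case (b), if some $Y_j$ lies between the two values of $Q$. Without a crossing, the scores differ by at most $CM|h|$. They always differ by at most $CM$. By (K1) and (K2), the expectation of $M^2$ over the event of a crossing is $O(|h|)$. Over the event of two crossings it is $O(|h|^2)$. This proves (A2) with $\alpha=1$. It also shows that only single crossings contribute to \eqref{eq:crit}.

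Let $h_k=\iota_k\trans h$. If $X_j$ lies between $t_k$ and $t_k+h_k$, the component $-\beta_k\mathbf 1(X_j>t_k)$ of $\cX_j$ jumps, and
\[
h\trans(s_{\theta+h}-s_\theta)=\pm\beta_kh_k\,\partial g/\partial e_j+O(M|h|^2).
\]
In case (b), read $g=\lambda\sum_j\rho_\tau(e_j)$. Summed over $j$, these crossings contribute $\beta_k^2J(t_k)|h_k|^3+o(|h|^3)$.

In case (b), when there is no crossing of a kink point, the $j$th residual changes sign with conditional probability $\lambda\tau(1-\tau)|h\trans\cX_j|+O(|h|^2)$. On that event $h\trans(s_{\theta+h}-s_\theta)=\pm\lambda h\trans\cX_j+O(|h|^2)$. So \eqref{eq:crit} holds uniformly, with
\[
\kappa_\theta(h)=\frac16\sum_k\beta_k^2J(t_k)|\iota_k\trans h|^3+\frac16\lambda^3\tau(1-\tau)E\sum_j|\cX_j\trans h|^3 ,
\]
where the last term is absent in case (a). The Hessian is jointly continuous, and
\[
\gamma(v)=\sum_k\beta_k^2J(t_k)(c\trans I^{-1}\iota_k)^2|\iota_k\trans v|+\lambda^3\tau(1-\tau)E\sum_j(c\trans I^{-1}\cX_j)^2|\cX_j\trans v| .
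\]
Hence $E\gamma(V)=\sqrt{2/\pi}\,\Lambda$, and Theorem \ref{thm:mle} gives the constants for squared error.

For the interval loss, $A=2z\varphi_1(z)/\sigma^2$ and $\gamma(v)=\beta_1^2J(t_1)\sigma^4|c\trans v|$. The variable $c\trans S$ is uniform on $[-z\sigma,z\sigma]$. So $E|c\trans S|=z\sigma/2$ and $E|c\trans(S-S')|=2z\sigma/3$, which gives the last two constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
The working model satisfies (K2)(a). Since $\mathcal F$ contains it, Theorem \ref{thm:main} gives the lower bound.

Given $W$, the working log-likelihood ratios $\Delta_u$ and the scores $s_u$ are affine in $e$. All their joint moments of order one and two are therefore the same under every law in $\mathcal F$. In particular Lemma \ref{lem:mom}, the bound on $EL(u)$, the mean of $\nabla G$ and the second moment bounds in (A2) and \eqref{eq:basic} are unchanged. The envelope $M=C(1+|Y|)$ has moments bounded uniformly over $\mathcal F$. The remaining steps in Lemmas \ref{lem:path}--\ref{lem:point} use only these facts and the independence of subjects. So Lemma \ref{lem:point} holds uniformly over $\Theta_N\times\mathcal F$. The proof of Theorem \ref{thm:attain} then applies unchanged and gives the upper bound.
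\end{proof}

\end{document}
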